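# The price of ruling out volatility: a log-cubed law for exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that does not know why its rewards fluctuate must keep checking the options it has rejected, since any of them may be drifting. We determine how much checking is required. We consider bandits whose latent rewards are independent Gaussian random walks observed in Gaussian noise. Each arm has its own constant, unknown and possibly zero volatility, and undiscounted regret is measured against the currently best arm. When the arms are known to be stable, optimal regret grows as $\log T$. We show that when stability must be learned, it grows as $\log^3T$.

Specifically, take any horizon-free policy with regret at most $T^{\alpha+o(1)}$, $0\le\alpha<1$, uniformly over a range $[0,\bar v]$ of volatilities. In a stable environment it must pull an arm with gap $\Delta$ and observation variance $s$ at least $(1-o(1))(1-\alpha)^2s\log^3T/(6\Delta^2)$ times. This holds even if the initial means and observation variances are known. In that case, for $\alpha\ge1/2$ and a unique best arm, the constant is tight within a factor of two. We also construct an index policy that knows none of the parameters, has regret $O(\log^3T)$ on every stable instance, and has regret $O(\sqrt T\log^5T)$ uniformly on bounded parameter sets.

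## 1 Introduction

Rewards can vary because the state behind them drifts (volatility) or because that state is observed through noise (stochasticity). Piray [1] showed that these two sources move the Gittins exploration bonus in opposite directions, and proposed an index, CAUSE, that reflects the difference. That theory takes both quantities as given. Its motivation, however, is an agent that must infer them [2], and this case is studied in [1] by simulation. Inference changes the problem, because the agent can learn whether an arm drifts only by pulling it.

We show that this changes the growth rate of optimal exploration. In a bandit known to be stable, order $\log T$ pulls of each inferior arm are necessary and sufficient [3], even when stochasticity is unknown [4]. An agent that must also be prepared for unknown volatility needs order $\log^3T$ pulls in the same environment, and this many suffice.

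The intuition is that a random walk can imitate a constant. Suppose an arm trails by $\Delta$ and was checked $n$ times between times $t/2$ and $t$. A walk with volatility about $\Delta^2/t$ can look flat at those checks and then rise by $\Delta$ just before time $t$. This has probability roughly $\exp(-c\sqrt{n\Delta^2/s})$, far more than the probability $\exp(-cn\Delta^2/s)$ of misjudging a constant mean. Making it polynomially small takes about $(s/\Delta^2)\log^2t$ checks. The work must be repeated at every doubling of time, against a smaller volatility, which supplies the third logarithm.

Our contributions, all for independent Gaussian random-walk arms with constant parameters, are:

1. A $\log^3T$ lower bound in stable environments for every policy whose regret is polynomially sublinear uniformly in volatility, together with a trade-off for any sublinear rate (Theorem 1).
2. Its consequences for classical bandit algorithms and for Bayes-optimal agents with a broad prior on volatility (Corollaries 2 and 3).
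3. A parameter-free index that attains the $\log^3T$ rate while keeping regret $O(\sqrt T\log^5T)$ under volatility (Theorem 4).
4. A policy, for known initial means and stochasticities, showing that the constant in the lower bound is tight within a factor of two (Theorem 5).

## 2 Related work

**Volatility and stochasticity.** Piray and Daw [2] model the joint inference of the two quantities, and Piray [1] studies their effects on exploration. Liu [7] shows that they need not be identifiable when the latent dynamics are unrestricted. We stay within the random-walk family, where they are identifiable, and ask what identifying them costs.

**Bandits with stochastic drift.** Regret bounds are available for reflected Brownian means [8], autoregressive means [9] and time-varying Gaussian processes [10]. The policies in these analyses are given the rate of drift, or a bound on it.

**Adapting to unknown change.** The closest earlier result is due to Garivier and Moulines [5, Theorem 13]; see also [6, Theorem 31.2] and the variance-aware analysis in [11]. A policy with regret $R$ on a stable instance has regret of order at least $T/R$ on some instance with two abrupt changes. Guarding against jumps therefore has a polynomial price. Logarithmic stable regret can be retained if the arms change together [12] or can only deteriorate [13]. Parameter-free methods for general drift [14, 15] give guarantees in terms of the roughness of the path. A random walk has total variation of order $T\sqrt v$, for which the variation-based bound is linear. To our knowledge, neither the $\log^3T$ rate nor the compatibility of polylogarithmic stable regret with near-$\sqrt T$ regret under unknown volatility has been shown before.

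**Techniques.** Gloter and Jacod [16] showed that $n$ noisy observations of a diffusion carry only order $\sqrt n$ information about its volatility, and the same square root drives our result. Our lower bound combines a change of measure in the style of [3] with the standard shift-and-symmetrize bound for Gaussian measures [17]. Our policy borrows infrequent updating from [18] and squared epoch lengths from [19].

## 3 Problem setting

We use the dynamics of [1], allowing zero volatility. There are $K\ge2$ arms. Arm $k$ has a latent state that starts at $x_{k,0}=\mu_k$ and receives an $\mathcal N(0,v_k)$ increment at every step, whether or not the arm is pulled. Pulling it at time $t$ returns $x_{k,t}$ plus $\mathcal N(0,s_k)$ noise. Here $v_k\ge0$ is the *volatility* and $s_k>0$ is the *stochasticity*. All increments and noises are independent.

A policy chooses the arm $A_t$ from past actions and rewards, possibly at random. Its regret is
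$$R_T(\mu,v,s)=\mathbb E\sum_{t=1}^T\Big(\max_kx_{k,t}-x_{A_t,t}\Big).$$
Let $N_k(T)$ count the pulls of arm $k$ up to time $T$, and let $\Delta_k=\max_j\mu_j-\mu_k$. The environment is *stable* if $v=0$. We write $\mathbb P_0,\mathbb E_0$ for that case, in which $R_T=\sum_k\Delta_k\mathbb E_0N_k(T)$.

Fix $\mu$, $s$ and any $\bar v>0$, and put
$$\bar R_T=\sup_{v\in[0,\bar v]^K}R_T(\mu,v,s).$$
A policy that does not depend on the horizon is *$\alpha$-robust* at $(\mu,s)$ if $\bar R_T\le T^{\alpha+o(1)}$.

The Kalman filter with parameters $(v,s)$ maintains a mean $m$ and a variance $P$. Each time step replaces $P$ by $P+v$. If a reward $r$ is then observed,
$$m\leftarrow m+\rho(r-m),\qquad P\leftarrow(1-\rho)P,\qquad\rho=P/(P+s).$$

## 4 Unknown volatility and the need for exploration

### 4.1 Exploration must grow as the cube of the logarithm

**Theorem 1 (Lower bound).** *Fix $\mu,s,\bar v$ and an arm $k$ with $\Delta_k>0$. Policies may depend on $\mu$, $s$ and $\bar v$.*

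*(a) If a policy is $\alpha$-robust at $(\mu,s)$ with $0\le\alpha<1$, then*
$$\liminf_{T\to\infty}\frac{N_k(T)}{\log^3T}\ \ge\ \frac{(1-\alpha)^2s_k}{6\Delta_k^2}\qquad\mathbb P_0\text{-almost surely.}$$
*The same bound holds for $\mathbb E_0N_k(T)$.*

*(b) Suppose a policy is chosen for each horizon $T$ in an unbounded sequence, and that $\bar R_T\le W_T$ with $1\le W_T=o(T)$. Then*
$$\mathbb E_0N_k(T)\ \ge\ (1-o(1))\frac{s_k}{6\Delta_k^2}\log^3\frac{T}{W_T}.$$

The proof, given in Appendix A, assigns a deadline to each successive pull and examines the first deadline the agent misses. At that moment the number of observations is known, and all of them were taken on time or early. Such observations give limited evidence against volatility and limited information about the present state. A volatile arm could therefore have produced the same data and overtaken the leader. Robustness forces missed deadlines to be rare.

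Since the agent may know $\mu$ and $s$, the whole cost is due to ignorance of $v$.

### 4.2 Logarithmic exploration fails under volatility

**Corollary 2.** *Suppose the $\mu_k$ are not all equal. If $R_T(\mu,0,s)=o(\log^3T)$, then $\bar R_T\ge T^{1-o(1)}$. If $R_T(\mu,0,s)=O(\log T)$, then $\bar R_T\ge T\exp(-O(\log^{1/3}T))$.*

Thus no method of inferring volatility can make an algorithm robust while preserving its logarithmic regret.

### 4.3 Bayesian inference does not remove the cost

**Corollary 3.** *Let $\mu$ and $s$ be known. Draw the $v_k$ independently from a prior on $[0,1]$ that has an atom at $0$ and, for some $c>0$, a density at least $c/(v\log^2(e/v))$ on $(0,1]$. For each $T$, take a policy that minimizes the prior-averaged regret at horizon $T$ up to a constant factor. If $\Delta_k>0$, then*
$$\mathbb E_0N_k(T)\ge(1-o(1))\frac{s_k}{48\Delta_k^2}\log^3T.$$

## 5 DOUBT: an index that learns the cause of uncertainty

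We now give a policy that attains the rate of Theorem 1, which we call *Drift-Optimistic Upper Bounds with Testing* (DOUBT). It treats each arm as highly volatile at first, and lowers the assumed volatility when the rewards are too steady to be consistent with it.

### 5.1 The index

The policy runs in epochs of lengths $2^{2^e}$, $e=2,3,\dots$, and forgets everything between epochs. In an epoch of length $H$, set $L=\lceil70\log H\rceil$ and $M=2^{14}$. A number is *dyadic* if it equals $2^j$ for an integer $j$ of either sign. Each arm keeps its own copy of the following quantities.

1. **Warm-up.** The arms are pulled in turn, each $2L+1$ times in a row. Split the arm's first $2L$ rewards into consecutive pairs, and let $S$ be twice the mean squared difference within pairs. Set $m$ to the last reward, and set $P=S$. Set the *working volatility* to $w=S$.

2. **Index.** Let $\sigma$ be the time at which $(m,P)$ was last set. Pull the arm with the largest
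$$\boxed{\ \lambda_t=m+\sqrt{LF_t},\qquad F_t=P+w(t-\sigma),\ }$$
breaking ties by arm number.

3. **Readings.** The *level* of a pull at time $t$ is the smallest dyadic $b$ with $bF_t\ge MS$. Its reward is placed in a buffer. Once the buffer holds $\lceil b\rceil$ rewards of the current level $b$, their average $\bar y$ is recorded as a *reading* of level $b$. The Kalman filter with parameters $(w,S)$ is then advanced to the present time, absorbing all buffered rewards, and the buffer is emptied.

4. **Test.** After each reading, halve $w$ if the following holds for some dyadic $\beta$. At least $L$ readings of level at most $\beta$ have been taken with the current value of $w$, and the last $L$ of them satisfy
$$Q:=\min_c\sum_{j=1}^Lb_j(\bar y_j-c)^2\le4LS.\tag{1}$$

### 5.2 One policy serves stable and volatile environments

**Theorem 4 (Upper bound).** *There is an absolute constant $C$ such that DOUBT satisfies the following for all $(\mu,v,s)$ and all $T\ge2$.*

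*(a) With $\nu=\max_k(s_k+v_k)$,*
$$R_T\le CK^2\sqrt{\nu T}\log^5T+CK\max_k\Delta_k\log T.$$

*(b) If $v=0$ and $\Delta_k>0$,*
$$\mathbb E_0N_k(T)\le C\Big(\frac{s_k}{\Delta_k^2}\log^3T+\log^2T+K\Big).$$

By (a), DOUBT is $\frac12$-robust at every $(\mu,s)$. Hence (b) matches Theorem 1 asymptotically up to an absolute constant, including the dependence on $s_k$ and $\Delta_k$. With unknown means, the exponent $\frac12$ cannot be improved uniformly even over stable instances [6, Chapter 15].

### 5.3 Structure of the index

The proof is given in Appendix B. Each of the three logarithms has its own source. A reading precise enough to reject an arm takes about $Ls/\Delta^2$ pulls. A reliable halving of $w$ takes $L$ readings. Finally, $w$ is halved $O(L)$ times.

The buffer is what makes the test valid. An agent that timed its pulls using fresh rewards might observe a volatile arm mainly when it returns to one value, so that it looks stable. With the buffer, the timing of a reading does not depend on the rewards that enter it.

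## 6 The lower bound is tight within a factor of two

**Theorem 5.** *Fix $\mu$ with a unique best arm, $s$, $\bar v$, $\alpha\in[\frac12,1)$ and $\varepsilon>0$. There is a policy, depending on these quantities, that is $\alpha$-robust at $(\mu,s)$ and satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E_0N_k(T)}{\log^3T}\le(1+\varepsilon)\frac{(1-\alpha)^2s_k}{3\Delta_k^2}\qquad\text{whenever }\Delta_k>0.$$

The policy, given in Appendix C, checks each arm on a fixed schedule and switches to DOUBT if a test suggests drift. Under the assumptions of Theorem 5, the infimum over $\alpha$-robust policies of $\limsup_TR_T(\mu,0,s)/\log^3T$ therefore lies between $\frac16$ and $\frac13$ times
$$(1-\alpha)^2\sum_{k:\Delta_k>0}\frac{s_k}{\Delta_k}.$$

## 7 Discussion

Volatility and stochasticity differ in what it costs not to know them. Unknown stochasticity leaves stable regret logarithmic. Guarding against unknown volatility raises it to $\log^3T$, which is still far below the polynomial cost of guarding against jumps. This bears on the behavioral predictions of [1]. An agent that checks a stable, noisy arm far more often than classical theory prescribes need not have impaired inference, since the optimal agent of Corollary 3 does the same.

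The results concern undiscounted regret and independent Gaussian arms with constant, arm-specific parameters. The lower bound uses volatilities of order $1/t$ at time $t$. It therefore does not apply to a guarantee required only for each fixed $v$ separately, or to arms known to share one volatility. We have not determined the exact constant between $\frac16$ and $\frac13$. The numerical constants in DOUBT were chosen to simplify the proof, and we do not claim that the power $\log^5T$ is optimal.

## A Proofs of the lower bounds

### A.1 Preliminaries

Let $z$ be a Gaussian random walk with $z_0=0$ and volatility $v$. Suppose it is observed with noise variance $s$ at fixed times $0\le\tau_1\le\dots\le\tau_n$. Let $\mathbf C$ be the covariance matrix of $(z_{\tau_j})$, and let $\Sigma_j$ be the Kalman variance just before observation $j$. That observation lowers the variance by $d_j=\Sigma_j^2/(\Sigma_j+s)$, leaving
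$$P_j=v\tau_j-(d_1+\dots+d_j)\ge0.\tag{2}$$
Factoring the determinant into conditional variances gives
$$J:=\tfrac12\log\det(I+\mathbf C/s)=\tfrac12\sum_j\log(1+\Sigma_j/s).$$
A Gaussian integral gives $\mathbb E\exp(-\sum_jz_{\tau_j}^2/2s)=e^{-J}$.

**Lemma 6.** *If $0<g_1\le\dots\le g_n$ and $\tau_j\le g_1+\dots+g_j$ for all $j$, then $J\le\frac12\sqrt{v/s}\sum_j\sqrt{g_j}$.*

*Proof.* The inequality $\log(1+u)\le u/\sqrt{1+u}$ gives $J\le\frac12\sum_j\sqrt{d_j/s}$. By (2), the partial sums of $d_j$ are at most those of $vg_j$. The weights $g_j^{-1/2}$ are nonincreasing, so summation by parts gives $\sum_jd_j/\sqrt{g_j}\le v\sum_j\sqrt{g_j}$. By Cauchy–Schwarz, $\sum_j\sqrt{d_j}\le\sqrt v\sum_j\sqrt{g_j}$. ∎

For $\kappa>0$ and an integer $G\ge1$, define the schedule
$$\ell_i=(i/\kappa)^{1/3},\qquad g_i=G\lceil e^{\ell_i}\rceil,\qquad t_i=g_1+\dots+g_i.\tag{3}$$
Comparing sums with integrals gives, as $i\to\infty$ and uniformly in $G$,
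$$t_i\sim3\kappa\ell_i^2g_i,\qquad\sum_{j\le i}\sqrt{g_j}\sim6\kappa\ell_i^2\sqrt{g_i}.\tag{4}$$
Also, $g_j\sim g_i$ uniformly over $|i-j|\le2\ell_i^{3/2}$.

### A.2 The first missed deadline

Fix the arm $k$ and drop its subscript from $s,\Delta,N$. Write $\mathbb P_v$ and $R_T(v)$ for the instance in which this arm has volatility $v$ and all others have volatility zero. For an integer $i_0\ge0$, let
$$E_i=\{N(t_j)+i_0\ge j\text{ for all }j<i,\quad N(t_i)+i_0<i\}.$$
This event is empty for $i\le i_0$.

**Lemma 7.** *Fix $\kappa,\varepsilon>0$, and set $D=\Delta+3\varepsilon$ and $a=D\sqrt{6\kappa/s}$. There are $c>0$ and $i_1$, depending only on $\Delta,s,\kappa,\varepsilon$, with the following property. For every policy, all $G$ and $i_0$, every $i\ge i_1$, and every $v$ with $D^2/2\le vt_i\le(1+1/\ell_i)D^2/2$,*
$$\mathbb P_0(E_i)\le e^{-c\ell_i}+e^{(a+2\varepsilon)\ell_i}\,\frac{R_{t_i}(v)}{g_i}.$$

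*Proof.* Write $\ell=\ell_i$, $g=g_i$, $\eta=\sqrt{vg/s}$ and $h=g/\eta$. All asymptotics are as $i\to\infty$, uniformly in the other choices. By (4),
$$\eta\sim\frac a{6\kappa\ell},\qquad\frac{D^2}{s\eta}\sim a\ell.$$

On $E_i$ we have $N(t_{i-1})=N(t_i)=i-1-i_0$, so the arm is not pulled during $(t_{i-1},t_i]$. Label its earlier pull times $\tau_{i_0+1}<\dots<\tau_{i-1}$, and set $\tau_j=0$ for $j\le i_0$. Then $\tau_j\le t_j$ for all $j<i$. Let $y_j$ be the reward at $\tau_j$ minus $\mu_k$, with $y_j=0$ for $j\le i_0$. Let $z=x_k-\mu_k$, and fix $t\in(t_{i-1},t_i]$.

*Step 1: the cost of staying flat.* Hold the $\tau_j$ fixed, and let $\mathbb E_z$ integrate over the walk alone. Lemma 6 and (4) give $J\le(1+o(1))3\kappa\ell^2\eta=(a/2+o(1))\ell$.

Weighting the law of $z$ by $\exp(-\sum_jz_{\tau_j}^2/2s)$ and normalizing gives a centered Gaussian law with smaller covariance. Under it, $z_t$ has variance at most $vt_i\le D^2$, so the probability of $|z_t|\le\varepsilon$ is bounded below. Hence
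$$\mathbb E_z\Big[\mathbf 1\{|z_t|\le\varepsilon\}\,e^{-\sum_jz_{\tau_j}^2/2s}\Big]\ge e^{-(a/2+o(1))\ell}.\tag{5}$$

*Step 2: the cost of a late rise.* For $0\le u\le t$, let
$$\varphi(u)=D\big(e^{-(t-u)/h}-e^{-t/h}\big).$$
Then $\varphi(0)=0$. Since $t/h\to\infty$, we have $\varphi(t)\ge\Delta+2\varepsilon$ for large $i$. Since $h\to\infty$ and $vh=s\eta$,
$$\frac1{2v}\sum_{u=1}^t(\varphi(u)-\varphi(u-1))^2\le\frac{D^2}{2vh^2}\Big(1+\frac h2\Big)=(a/4+o(1))\ell.\tag{6}$$

Next, $\varphi(\tau_j)^2\le D^2e^{-2(t_{i-1}-t_j)/h}$. For $i-1-j\le\ell^{3/2}$ we have $(t_{i-1}-t_j)/h\ge(1-o(1))(i-1-j)\eta$, so these exponentials sum to at most $(1+o(1))/(2\eta)$. There are at most $\kappa\ell^3$ other exponentials, each of size $e^{-\Omega(\sqrt\ell)}$. Therefore
$$\frac1{2s}\sum_j\varphi(\tau_j)^2\le(a/4+o(1))\ell.\tag{7}$$

*Step 3: change of measure.* Given the path $z$, the law of the history up to $t_i$ has a density with respect to $\mathbb P_0$, namely the product of the likelihood ratios of this arm's rewards. By Fubini's theorem,
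$$\mathbb P_v(E_i,\ z_t\ge\Delta+\varepsilon)=\mathbb E_0[\mathbf 1_{E_i}\Psi],$$
where
$$\Psi=\mathbb E_z\Big[\mathbf 1\{z_t\ge\Delta+\varepsilon\}\exp\sum_j\Big(\frac{z_{\tau_j}y_j}s-\frac{z_{\tau_j}^2}{2s}\Big)\Big].$$
The history, including the pull times, is held fixed inside $\Psi$.

Substitute $\varphi+z$ for $z$ in this Gaussian integral, and restrict to $|z_t|\le\varepsilon$. The terms of the exponent that do not involve $z$ are $Y=\sum_j\varphi(\tau_j)y_j/s$ and the negatives of the left sides of (6) and (7). What remains is the integrand of (5), multiplied by the exponential of a linear function of $z$. By the symmetry $z\mapsto-z$, that exponential can be replaced by a hyperbolic cosine, which is at least $1$. Thus, on $E_i$,
$$\Psi\ge\exp\big(Y-(a+o(1))\ell\big).$$

*Step 4: conclusion.* On every history, define $Y$ and $\langle Y\rangle=\sum_j\varphi(\tau_j)^2/s$ by summing over the arm's pulls up to time $t$. Because $\varphi$ is deterministic, $\exp(-\theta Y-\theta^2\langle Y\rangle/2)$ has mean one under $\mathbb P_0$ for each $\theta$. On $E_i$, (7) gives $\langle Y\rangle\le a\ell$ for large $i$. Taking $\theta=\varepsilon/a$ gives
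$$\mathbb P_0(E_i,\ Y\le-\varepsilon\ell)\le e^{-c\ell},\qquad c=\varepsilon^2/(2a).$$

On $E_i\cap\{z_t\ge\Delta+\varepsilon\}$ the agent pulls another arm at time $t$ and loses at least $\varepsilon$. Summing over the $g$ choices of $t$,
$$R_{t_i}(v)\ge\varepsilon g\,e^{-(a+\varepsilon+o(1))\ell}\big(\mathbb P_0(E_i)-e^{-c\ell}\big).$$
Rearranging proves the lemma. ∎

### A.3 Proof of Theorem 1

The volatilities in Lemma 7 are at most $D^2e^{-\ell_i}$ for large $i$. They therefore lie in $[0,\bar v]$ for large $i$, uniformly in $G$.

(a) Take $\kappa<(1-\alpha)^2s/(6\Delta^2)$, and choose $\varepsilon$ so small that $a+3\varepsilon<1-\alpha$. Take $G=1$. Then $\log t_i\sim\ell_i$, so $R_{t_i}(v)\le e^{(\alpha+o(1))\ell_i}$. Lemma 7 gives, for all large $i$ and uniformly in $i_0$,
$$\mathbb P_0(E_i)\le e^{-c\ell_i}+e^{-\varepsilon\ell_i}.\tag{8}$$
The right side is summable, so $\mathbb P_0(\bigcup_{i>i_0}E_i)\to0$ as $i_0\to\infty$. Outside this union, $N(t_i)\ge i-i_0$ for every $i$. Since $i\sim\kappa\log^3t_{i+1}$, we obtain $\liminf_TN(T)/\log^3T\ge\kappa$ almost surely. Now let $\kappa$ increase to its bound. Fatou's lemma gives the claim for expectations.

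(b) Take $\kappa<s/(6\Delta^2)$, choose $\varepsilon$ with $a+3\varepsilon<1$, and let $G=\lceil W_T\rceil$. Let $i_T$ be the last index with $t_i\le T$. By (4), $i_T\sim\kappa\log^3(T/W_T)$. For large $i\le i_T$ we have $R_{t_i}(v)\le R_T(v)\le G$, so (8) holds again. For every sufficiently large fixed $i_0$,
$$\mathbb E_0N(T)\ge(i_T-i_0)\Big(1-\sum_{i>i_0}\big(e^{-c\ell_i}+e^{-\varepsilon\ell_i}\big)\Big).$$
Let $T\to\infty$, then $i_0\to\infty$, and then let $\kappa$ increase to its bound. ∎

### A.4 Proofs of the corollaries

*Corollary 2.* Let $W_T=\max(1,\bar R_T)$. The ratio $\log(T/W_T)/(1+R_T(\mu,0,s))^{1/3}$ is bounded above. Otherwise it would diverge along a subsequence, on which $W_T=o(T)$, contradicting Theorem 1(b). Under either hypothesis this gives the stated bound for $W_T$. In particular $W_T>1$ eventually, so $W_T=\bar R_T$. ∎

*Corollary 3.* By Theorem 4(a), the prior-averaged regret is $O(\sqrt T\log^5T)$. Use the schedule with $G=\lceil\sqrt T\log^9T\rceil$. For each large $i$ with $t_i\le T$, the volatility vectors allowed by Lemma 7 have prior probability $\Omega(\log^{-3}T)$, because $\ell_i\le\log T$ and $v\ge D^2/(2T)$. For large $T$, one of them therefore has $R_T(v)\le G$. This is all that the proof of Theorem 1(b) uses, and $\log^3(T/G)\sim\frac18\log^3T$. ∎

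## B Analysis of the DOUBT index

Until the end of Section B.4 we consider one epoch of length $H\ge16$, conditionally on the latent states at its start. Time is counted from that start, and $C$ denotes absolute constants. In Sections B.1–B.3 we fix an arm and drop its subscript.

### B.1 Preliminaries

A *batch* is the set of pulls that fill the buffer before it is emptied. The last batch may be incomplete. A *stage* is a period during which $w$ is constant, and a reading belongs to the stage in which its batch was collected.

A *run* consists of $L$ readings that are consecutive among those of level at most some dyadic $\beta$. Since $P\le S$ and $w\le S$, we have $F_t\le2St$. Every reading therefore has level in $[1/H,H]$. Indexing a run by $\beta$ and by the rank of its first reading, there are at most $H^2$ possible runs.

Define $F_t^0$ in the same way as $F_t$, with the same pull and update times, but with the filter variance reset to zero at the start of the stage.

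**Lemma 8.** *If the filter has absorbed $n\ge1$ rewards in the current stage, then $F_t\le F_t^0+S/n$. Moreover, there are at most $L$ stages.*

*Proof.* An observation maps the variance $u$ to $\psi(u)=uS/(u+S)$. This function is increasing and subadditive, so a difference $d$ between two variances becomes at most $\psi(d)$. Drift leaves the difference unchanged. Since $1/\psi(d)=1/d+1/S$, the first claim follows.

Suppose $w\le S/H^2$. Then $F_t^0\le S/H$, so $F_t\le2S/n$, and the next reading has level at least $Mn/2\ge n$. The number of absorbed rewards thus at least doubles with each reading. The stage has at most $1+\log_2H<L$ readings, so $w$ is never halved again. There are at most $2\log_2H+2\le L$ stages. ∎

### B.2 The working parameters are reliable

For a reading, let $\bar\epsilon$ be the average of its observation noises.

**Lemma 9.** *With probability at least $1-10H^{-4}$, all of the following hold.*

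1. *$2s+v\le S\le4(2s+v)$.*
2. *$(x_t-x_u)^2\le\frac L2v(t-u)$ for all $0\le u<t\le H$.*
3. *Every run satisfies $\sum_jb_j\bar\epsilon_j^2\le2Ls$.*
4. *$w\ge v$ throughout.*
5. *$(x_\sigma-m)^2\le\frac L2P$ whenever $(m,P)$ is set.*

*In particular, $|x_t-m|\le\sqrt{LF_t}$ at all times after the warm-up.*

*Proof.* *Items 1 and 2.* Chernoff's bound gives probability at most $e^{-L/11}\le H^{-6}$ to each of the events $\chi^2_L<L/2$ and $\chi^2_L>2L$. The warm-up differences are independent $\mathcal N(0,2s+v)$, so item 1 fails with probability at most $2H^{-6}$. By a union bound, item 2 fails with probability at most $2H^2e^{-L/4}$.

*Timing of the pulls.* Let $\mathcal H_n$ be generated by all paths and noises of the other arms, together with this arm's rewards through its $n$th reading. For $n=0$ use its warm-up rewards. The policy does not use buffered rewards. Hence $\mathcal H_n$ determines the times and levels of all pulls in the next batch, and whether that batch is completed.

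*Item 3.* Enlarge $\mathcal H_n$ by this arm's path and past noises. Conditionally on this information, the next reading's $\lceil b\rceil\bar\epsilon^2/s$ is $\chi^2_1$, and its membership in a given run is already determined. The sum of these variables over a run, padded with independent copies if the run is not completed, is therefore $\chi^2_L$. Item 3 fails with probability at most $H^2\cdot H^{-6}$.

*Item 4.* Assume item 1, which is determined by $\mathcal H_0$. Initially $w=S\ge v$, so item 4 can fail only if a run within a stage with $w<2v$ passes (1). Consider such a stage.

Each pull time is determined by earlier rewards and by variables independent of this arm. Given $\mathcal H_n$, the state $x_\sigma$ is therefore Gaussian, with the variance $P^*$ computed by the Kalman filter with the true parameters. Let $t$ be the first pull that enters the next reading. That reading equals $x_t$ plus independent Gaussian terms. It is thus conditionally Gaussian with variance at least $F_t^*=P^*+v(t-\sigma)$.

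We claim that $F_t^*\ge F_t^0/14$.

- If $v\le s$, then $S\le12s$ and $w<2v$. The claim follows because the variance recursion is monotone and homogeneous in the initial variance and the two noise parameters.
- If $v>s$, then $S\le12v$, and $F_t^0\le S+w(t-\sigma)\le14v(t-\sigma)$.

For a run within the stage, put $B_j=b_1+\dots+b_j$ and $c_j=\sum_{i\le j}b_i\bar y_i/B_j$. The update formula for a weighted sum of squares gives
$$Q=\sum_{j=2}^Lq_j,\qquad q_j=\frac{b_jB_{j-1}}{B_j}(\bar y_j-c_{j-1})^2.$$
Let $\mathcal H$ be the $\sigma$-field $\mathcal H_n$ that immediately precedes reading $j$. We show that
$$\mathbb E\big[e^{-q_j/2S}\mid\mathcal H\big]\le e^{-3}\sqrt{B_j/B_{j-1}}.\tag{9}$$

If $b_j>MB_{j-1}/2$, the right side exceeds $1$. Otherwise, at least $B_{j-1}$ rewards have been absorbed in this stage, and Lemma 8 gives
$$F_t^0\ge\frac{MS}{b_j}-\frac S{B_{j-1}}\ge\frac{MS}{2b_j}.$$
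The conditional variance of $\bar y_j$ is then at least $MS/(28b_j)\ge e^6S/b_j$. Any Gaussian $Z$ satisfies $\mathbb Ee^{-\theta Z^2/2}\le(1+\theta\operatorname{Var}Z)^{-1/2}$ for $\theta\ge0$, and (9) follows.

Multiply the factors $e^3\sqrt{B_{j-1}/B_j}\,e^{-q_j/2S}$ as the readings of the run arrive, stopping if the stage ends. By (9), this is a nonnegative supermartingale started at $1$. If the run passes (1), then, since $B_1\ge1/H$ and $B_L\le H$, the product reaches at least $e^{3(L-1)}H^{-1}e^{-2L}$. This has probability at most $e^3He^{-L}$. Summing over runs, the probability that item 1 holds and item 4 fails is at most $e^3H^3e^{-L}$.

*Item 5.* Assume item 1. Consider a copy of the working filter that is updated at every step, and stop it if $w$ falls below $v$. Until then it agrees with the stored filter whenever the latter is set. Each drift or observation step changes its normalized error $Z=(x-m)/\sqrt P$ to
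$$Z'=\sqrt{1-\rho}\,Z+\sqrt\rho\,\xi.$$
Here $\rho\in[0,1]$ is determined beforehand: it is $w/(P+w)$ for drift and $P/(P+S)$ for an observation. The variable $\xi$ is conditionally centered Gaussian, with variance $v/w\le1$ or $s/S\le1$ respectively.

With $p=(1-\rho)/(1-\rho/2)$, a Gaussian integral gives
$$\mathbb E\big[e^{Z'^2/4}\mid\text{past}\big]\le(1-\rho/2)^{-1/2}\big(e^{Z^2/4}\big)^p\le e^{Z^2/4}+\sqrt2.$$
The second inequality uses $u^p\le pu+1$ and $1-\rho\le(1-\rho/2)^2$. Initially $\mathbb Ee^{Z^2/4}\le\sqrt2$, and there are at most $2H$ steps. Hence $\mathbb Ee^{Z^2/4}\le3H$ at every time. By Markov's inequality and a union bound, the probability that items 1 and 4 hold and item 5 fails is at most $3H^2e^{-L/8}$.

The five bounds sum to at most $10H^{-4}$. Finally, items 2, 4 and 5 give
$$|x_t-m|\le\sqrt{L/2}\,\big(\sqrt P+\sqrt{w(t-\sigma)}\big)\le\sqrt{LF_t}.\qquad∎$$

### B.3 Counting costly pulls

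Let $\mathcal G$ be the event that the conclusions of Lemma 9 hold for all arms. The *loss* of a pull at time $t$ is $\max_jx_{j,t}-x_{A_t,t}$.

**Lemma 10.** *Let $\delta>0$, and let $I$ be an interval of at most*
$$h=1+\big\lfloor\delta^2/(4ML^2v)\big\rfloor$$
*consecutive times, with $h=\infty$ if $v=0$. On $\mathcal G$, the number of pulls of the arm in $I$ that follow the warm-up and have loss at least $\delta$ is at most*
$$CL^2\big(1+L(s+v)/\delta^2\big).$$

*Proof.* On $\mathcal G$, every index is at least the corresponding latent state. The pulled arm has the largest index, so its loss is at most $2\sqrt{LF_t}$. A pull with loss at least $\delta$ therefore has level at most $\beta$, the smallest dyadic number that is at least $4MLS/\delta^2$. Note that $\beta<8MLS/\delta^2$. By item 2 of Lemma 9, for $t,u\in I$,
$$(x_t-x_u)^2\le\delta^2/(8ML)\le S/\beta.$$

Take a run of readings of level at most $\beta$ collected within $I$. In (1), choose $c$ to be any value of $x$ on $I$. Items 1 and 3 give
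$$Q\le2\sum_jb_j\bar\epsilon_j^2+2\sum_jb_jS/\beta\le4Ls+2LS\le4LS.$$
So within one stage, the $L$th such reading triggers a halving. By Lemma 8, at most $L^2$ batches contained in $I$ end in a reading of level at most $\beta$.

Within a batch, $F_t$ increases and the level cannot increase. A complete batch containing a pull of level at most $\beta$ therefore ends in such a reading. A batch has at most $b$ pulls at each level $b\ge1$, and a pull of level below $1$ ends it. It thus has at most $2\beta+1$ pulls of level at most $\beta$.

Of the batches that meet $I$, all but the first and last are complete and contained in $I$. The count is at most $(2\beta+1)(L^2+2)$, and $S\le8(s+v)$. ∎

### B.4 Proof of Theorem 4

*Stable environments.* Apply Lemma 10 to the whole epoch with $\delta=\Delta_k$. Including the warm-up and the complement of $\mathcal G$, the expected number of pulls of arm $k$ is at most
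$$CL^2\big(1+Ls_k/\Delta_k^2\big)+10KH^{-3}.\tag{10}$$

*General environments.* Consider the first $n\le H$ steps. We first bound the expected loss on $\mathcal G$ from pulls of arm $k$ after the warm-up. Write $v=v_k$.

Losses of at most $\sqrt{\nu/n}$ contribute at most $\sqrt{\nu n}$ in total. No loss exceeds $8\sqrt{L\nu n}$, because $F_t\le2Sn\le16\nu n$. The remaining range is covered by at most $L$ intervals $(\delta,2\delta]$ with $\sqrt{\nu/n}\le\delta\le8\sqrt{L\nu n}$. We show that each contributes at most $CKL^4\sqrt{\nu n}$.

*Case 1: $\delta^2\le L\sqrt{v\nu}$.* A loss in $(\delta,2\delta]$ at time $t$ requires $0<x_{j,t}-x_{k,t}\le2\delta$ for some $j\ne k$. Each difference is Gaussian with variance at least $vt$, so this has probability at most $K\delta/\sqrt{vt}$. The contribution is at most $4K\delta^2\sqrt{n/v}\le4KL\sqrt{\nu n}$.

*Case 2: $\delta^2>L\sqrt{v\nu}$.* Split time into cells of length $h$, with $h$ as in Lemma 10. Each cell contributes at most
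$$CL^2(\delta+L\nu/\delta).\tag{11}$$
For the first cell this is at most $CL^3\sqrt{\nu n}$. If $v=0$ there are no other cells.

For $i\ge1$, the cell $(ih,(i+1)h]$ contributes only if some walk $X=x_j-x_k$ visits $[0,2\delta]$ during it. This requires
$$|X_{ih}|\le2\delta+\max_{ih<t\le(i+1)h}|X_t-X_{ih}|.$$
Let $u=v_j+v$. The maximum is independent of $X_{ih}$, and by Doob's inequality its mean is at most $2\sqrt{uh}$. The density of $X_{ih}$ is at most $(2\pi uih)^{-1/2}$. Since $u\ge v$ and $h\ge\delta^2/(4ML^2v)$, the cell contributes with probability at most
$$CK\big(1+\delta/\sqrt{vh}\big)/\sqrt i\le CKL/\sqrt i.$$

The expected number of contributing cells after the first is therefore at most $CKL\sqrt{n/h}\le CKL^2\sqrt{vn}/\delta$. Multiplying by (11) gives
$$CKL^4\sqrt{vn}\,\big(1+L\nu/\delta^2\big)\le CKL^4\sqrt{\nu n},$$
as claimed. Summing over intervals and arms gives $CK^2L^5\sqrt{\nu n}$.

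*Remaining losses.* Let $\Gamma$ be the largest difference between two latent states at a common time up to $n$, and let $\Gamma_0$ be the largest difference at time $0$. Doob's inequality gives $\|\Gamma\|_2\le\Gamma_0+4\sqrt{K\nu n}$. The warm-up, whether or not it finishes, costs at most $K(2L+1)\|\Gamma\|_2$. By Cauchy–Schwarz, the complement of $\mathcal G$ costs at most $n\|\Gamma\|_2\sqrt{10KH^{-4}}$. The regret over the first $n$ steps is therefore at most
$$CK^2L^5\sqrt{\nu n}+CKL\Gamma_0.\tag{12}$$

*Summing over epochs.* Every epoch begun by time $T$ has length at most $\max(16,T^2)$. The values of $L$ grow geometrically, so $\sum L^p\le C\log^pT$ over these epochs for $1\le p\le5$. At the start of each one, $\mathbb E\Gamma_0\le\max_k\Delta_k+4\sqrt{K\nu T}$. Summing (12) with $n\le T$ proves (a), and summing (10) proves (b). ∎

## C Proof of Theorem 5

### C.1 Monitoring one arm

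**Lemma 11.** *Fix $s,D,\bar v,\delta>0$, $\alpha\in[\frac12,1)$ and $\kappa>(1-\alpha)^2s/(3D^2)$. Take the schedule (3) with a fixed $G$, allowing $g_1$ to be reduced to any positive integer. Let a walk $z$ with $z_0=0$ be observed at the times $t_i$ with noise variance $s$. There is an alarm time $\zeta$, a stopping time of these observations, such that $\mathbb P_0(\zeta<\infty)\le\delta$ and*
$$\sup_{0\le v\le\bar v}\mathbb E_v\big[|z_t|\,\mathbf 1\{|z_t|>D,\ \zeta\ge t\}\big]\le t^{\alpha-1+o(1)}.$$

*Proof.* Put $\omega=\sqrt{3\kappa/s}$, so that $\omega D>1-\alpha$. At check $i$, write $\ell=\ell_i$ and parametrize volatility by $V=vt_i$. The likelihood ratio of the observations $y=(y_1,\dots,y_i)$ against $v=0$ is $\exp(\chi_i(V)-J_i(V))$. Here $J_i$ is as in Section A.1, and
$$\chi_i(V)=\frac1{2s}\,y^\top\mathbf C(\mathbf C+sI)^{-1}y.$$
Diagonalizing $\mathbf C$ shows that both functions are nondecreasing in $V$ and that $J_i$ is concave. It also shows that under $\mathbb P_0$ we have $\chi_i(V)=\frac12\sum_jp_jZ_j^2$, with $p_j\in[0,1]$ and independent standard normal $Z_j$, and that the mean of this sum is $VJ_i'(V)$.

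*Step 1: asymptotics of the evidence.* Let $\Sigma_\infty(u)$ be the positive root of $\Sigma^2/(\Sigma+s)=u$. It is increasing, and $u\le\Sigma_\infty(u)\le u+\sqrt{su}$. Because the gaps are nondecreasing, induction on the variance recursion gives
$$\Sigma_j\le\Sigma_\infty(vg_j),\qquad\text{and hence}\qquad d_j\le vg_j.\tag{13}$$

Fix $V>0$. By (4), $\frac12\sqrt{v/s}\sum_{j\le i}\sqrt{g_j}\sim\omega\sqrt V\ell$, and Lemma 6 bounds $J_i(V)$ above by this quantity.

For the reverse bound, (13) gives $\Sigma_j=O(1/\ell)$ for all $j\le i$, so $\log(1+\Sigma_j/s)\sim\sqrt{d_j/s}$ uniformly. By (2), $\sum_{j\le i}(vg_j-d_j)=P_i=O(1/\ell)$. Summing over the last $\lfloor\ell^{5/2}\rfloor$ indices and using Cauchy–Schwarz,
$$\sum\sqrt{d_j}\ge\sum\sqrt{vg_j}-\sum\sqrt{vg_j-d_j}\ge\sum\sqrt{vg_j}-O(\ell^{3/4}).$$
By (4), these indices carry a fraction $1-o(1)$ of $\sum_{j\le i}\sqrt{g_j}$. Thus
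$$J_i(V)/\ell\to\omega\sqrt V.$$

By monotonicity, the convergence is uniform on bounded intervals of $V\ge0$. By concavity, the derivatives converge at each $V>0$. Hence $\mathbb E_0\chi_i(V)/\ell\to\omega\sqrt V/2$.

*Step 2: the alarm.* Choose $\varepsilon\in(0,1)$ with $\omega D-2\varepsilon>1-\alpha$, and set $V_+=(8/\omega)^2$. Choose a finite grid in $(0,V_+]$ that contains $V_+$. Make it fine enough that each $V\in[0,V_+]$ has a grid point $V'\ge V$ with $\omega(\sqrt{V'}-\sqrt V)/2\le\varepsilon$.

Sound the alarm at the first check $i\ge i_0$ at which either of the following occurs:

- $\chi_i(V)>(\omega\sqrt V/2+\varepsilon)\ell$ for some grid point $V$;
- $|y_{i-n+1}+\dots+y_i|>\sqrt n\,\ell^{1/4}$ for some $1\le n\le i$.

For nonnegative weights, [20, Lemma 1] states that
$$\mathbb P\Big(\sum_jp_j(Z_j^2-1)\ge2\|p\|_2\sqrt u+2\|p\|_\infty u\Big)\le e^{-u}.$$
Here $\|p\|_2^2\le\sum_jp_j=O(\ell)$. The first condition therefore has $\mathbb P_0$-probability $e^{-\Omega(\ell)}$. The second has probability at most $2ie^{-\sqrt\ell/(2s)}$. Both bounds are summable in $i$, so a large $i_0$ gives $\mathbb P_0(\zeta<\infty)\le\delta$.

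From now on let $t\in(t_i,t_{i+1}]$ with $i\ge i_0$, so that $\ell\sim\log t$. The event $\{\zeta\ge t\}$ is determined by $y$, and on it neither alarm condition holds at check $i$.

*Step 3: small volatility.* The case $V=0$ is trivial, so let $0<V\le V_+$. On $\{\zeta\ge t\}$, uniformly in $V$,
$$\chi_i(V)-J_i(V)\le\big(-\omega\sqrt V/2+2\varepsilon+o(1)\big)\ell.$$
Given $y$, the state $z_t$ is Gaussian under $\mathbb P_v$. By (13) and (4), its variance is at most $(1+o(1))\sqrt V/(\omega\ell)$, again uniformly.

Its mean is $m=\sum_j\pi_jy_j$, where $\pi_j=\rho_j\prod_{j<n\le i}(1-\rho_n)$ and the $\rho_j$ are the Kalman gains. These weights sum to at most $1$. They are nondecreasing, since $\pi_j/\pi_{j+1}=P_j/\Sigma_{j+1}\le1$. We can therefore write
$$m=\sum_nu_n(y_{i-n+1}+\dots+y_i),\qquad u_n\ge0,\quad\sum_nu_n=\rho_i,\quad\sum_nnu_n\le1.$$
Since $\rho_i=O(1/\ell)$, Cauchy–Schwarz gives $|m|\le\ell^{1/4}\sqrt{\rho_i}=o(1)$ on $\{\zeta\ge t\}$.

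Multiply the likelihood ratio by the conditional Gaussian tail and integrate under $\mathbb P_0$. This gives
$$\mathbb P_v(|z_t|>D,\ \zeta\ge t)\le2\exp\Big(-\Big[\frac{\omega\sqrt V}2+(1-o(1))\frac{\omega D^2}{2\sqrt V}-2\varepsilon-o(1)\Big]\ell\Big).$$
By the arithmetic–geometric mean inequality, the bracket is at least $\omega D-2\varepsilon-o(1)$. The probability is thus at most $t^{\alpha-1}$ for large $t$. Since $\operatorname{Var}z_t\le2V_+$, splitting the expectation at $|z_t|=\log t$ gives the required bound.

*Step 4: large volatility.* Let $V>V_+$. On $\{\zeta\ge t\}$, the vector $y$ lies in the symmetric convex set
$$\mathcal C=\{\chi_i(V_+)\le(4+\varepsilon)\ell\}.$$
Anderson's inequality [21] states that adding an independent vector to a centered Gaussian vector cannot increase the probability of a symmetric convex set. Hence
$$\mathbb P_v(\zeta\ge t)\le\mathbb P_{V_+/t_i}(\mathcal C)\le e^{(4+\varepsilon)\ell-J_i(V_+)}\le t^{-2}$$
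for large $t$, because $J_i(V_+)\sim8\ell$. By Cauchy–Schwarz, the expectation in the lemma is at most $\sqrt{\bar v/t}$. This suffices because $\alpha\ge\frac12$. ∎

### C.2 The policy

Let arm $1$ be the best arm. Choose a small $D_1>0$, and put $D_k=\Delta_k-D_1>0$ for $k\ne1$. Give each arm $k$ the monitor of Lemma 11 for $z_k=x_k-\mu_k$, with tolerance $D_k$ and with $\kappa_k$ slightly above $(1-\alpha)^2s_k/(3D_k^2)$. Use $G=K$ and $g_1=k$. The checks of arm $k$ then occur at times congruent to $k$ modulo $K$, so no two checks coincide.

Until the first alarm, pull each arm at its check times and pull arm $1$ at all other times. Only rewards from check times enter the monitors. After the first alarm, run DOUBT from scratch.

*Robustness.* Before the alarm, the loss at a time without a check is at most
$$\sum_k|z_{k,t}|\,\mathbf 1\{|z_{k,t}|>D_k\}.$$
By Lemma 11, these losses total at most $T^{\alpha+o(1)}$ in expectation. There are $O(\log^3T)$ checks, each with expected loss $O(\sqrt T)$.

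After the alarm, apply Theorem 4(a) conditionally on the latent states at that time. The largest difference between states up to time $T$ has mean $O(\sqrt T)$, so this phase costs $O(\sqrt T\log^5T)$. All three bounds are uniform over $v\in[0,\bar v]^K$, and the policy is $\alpha$-robust.

*Stable environments.* An alarm occurs with probability at most $K\delta$. By Theorem 4(b), for $k\ne1$,
$$\limsup_{T\to\infty}\frac{\mathbb E_0N_k(T)}{\log^3T}\le\kappa_k+CK\delta\,\frac{s_k}{\Delta_k^2}.$$
Taking $D_1$, $\delta$ and the slack in $\kappa_k$ small enough proves the theorem. ∎
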